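# The Sharp Margin for Selecting Gaussian Kernel Eigenfunctions by Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-supervised method of Sinha and Belkin keeps the eigenvectors of a Gaussian kernel matrix that have almost no sign change, expecting one for each cluster. Its analysis asks for a separation of order $\omega\sqrt d$, up to logarithms, where $\omega$ is the bandwidth and $d$ the dimension. We determine how far this can be lowered for two linearly separated clusters.

Fix a relative eigengap $g$, a bound (at least 5) on the ratio of the clusters' top eigenvalues, and a tolerance that is a constant fraction of the eigenfunction's height. For $u$ unlabeled points, as $d,u\to\infty$, the worst-case margin needed for a cluster's eigenvector to be selected is

$$(1+o(1))\,\omega\sqrt{\min\{d\,\Theta(g),\ \log u\}},\qquad \Theta(g)=\frac{1-g}{2-g}+\frac12\log\frac1{g(2-g)} .$$

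The upper bound rests on a sharp inequality between the eigengap and the height of a top eigenfunction. The lower bound uses a cone-shaped cluster that focuses an exponentially small perturbation into large spikes. A mean-square sign test accepts the same eigenvector at a margin independent of $d$ and $u$.

## 1. Introduction

Under the cluster assumption, unlabeled data can supply a small basis for classification. Sinha and Belkin (2009), building on Shi, Belkin, and Yu (2009), choose this basis by a sign test. The top eigenfunction of an isolated cluster is positive, so they keep the eigenvectors of the whole kernel matrix that have one sign up to a tolerance. They then fit the labels by Lasso. Their Lemma 1 asks for a separation $\Omega^*(\omega\sqrt d)$ between two balls, and they remark that the estimate is not tight.

One might expect the dimension to play no role, since the interaction between linearly separated clusters is small once the margin is a few bandwidths. We show that this expectation is wrong. With unlimited unlabeled data the sign test needs a margin of order $\omega\sqrt d$ in the worst case, and we find the constant as a function of the eigengap. Throughout, we work with separated supports in place of the tail condition of Sinha and Belkin.

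The perturbation results of Shi, Belkin, and Yu (2009) and Schiebinger, Wainwright, and Yu (2015) control eigenfunctions or eigenspaces in mean square, whereas the sign test looks at every entry. Entrywise bounds have since been developed for general and random perturbations (Eldridge, Belkin, and Wang 2018; Cape, Tang, and Priebe 2019; Abbe et al. 2020) and for kernel matrices (Lin et al. 2026). The closest in spirit is the deterministic theory of Damle and Sun (2020), which requires a row-wise version of the eigengap. These results do not give a worst-case margin in terms of the dimension and the ordinary eigengap.

The $\log u$ half of our upper bound is a routine consequence of Davis and Kahan (1970). To our knowledge, the bound $d\,\Theta(g)$, which holds for every sample size, and the matching lower bounds for both halves are new.

Section 2 sets up the problem and Section 3 states the main results. Section 4 gives an example with two Gaussians and a repair of the test, and Section 5 concludes. The proofs are in the Appendix.

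## 2. Framework

### 2.1 Outline of the idea

When a second cluster is added at margin $\Delta$, the top eigenfunction of the first leaks into it. The leak has norm about $e^{-\Delta^2/2\omega^2}$. Whether the sign test notices depends on two questions.

1. How flat can the eigenfunction be on its own cluster? An eigengap $g$ forces its height to be at least $e^{-d\Theta(g)/2}$, and a sphere nearly attains this.
2. How concentrated can the leak be? A cone can carry it to a single point, losing only a factor $e^{O(\sqrt d)}$ when $g$ is fixed.

The two quantities balance at $\Delta^2=\omega^2d\,\Theta(g)$.

### 2.2 The sign test

We measure lengths in bandwidths, so $\omega=1$ and $k(p,q)=e^{-|p-q|^2/2}$. Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$. Write $k_p=k(p,\cdot)$, and $k_\alpha=\int k_p\,d\alpha(p)$ for a measure $\alpha$. Every $f\in\mathcal H$ satisfies $\sup|f|\le\|f\|$.

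For a finite positive measure $\mu$, the map $f\mapsto\int k_pf(p)\,d\mu(p)$ defines an operator $L$ on $L^2(\mu)$ and an operator $T$ on $\mathcal H$. They have the same nonzero eigenvalues, and $\langle Tf,f\rangle=\int f^2d\mu$ (Rosasco, Belkin, and De Vito 2010). If $\mu$ is the empirical measure of $u$ points, with repetitions allowed, then $L$ is the kernel matrix $K_u$. The eigenfunctions of $T$ are then multiples of the Nyström extensions. For all other measures we put $u=\infty$.

Let $\mu=\mu_1+\mu_2$, where the clusters $\mu_i$ have finite second moments, disjoint supports $A_i$, and operators $L_i,T_i$. The mixing weights are absorbed in the $\mu_i$, and multiplying $\mu$ by a constant does not affect the test. The *margin* is the distance between the convex hulls of $A_1$ and $A_2$.

Let $\lambda$ be the top eigenvalue of $T_1$, and let $\Phi$ be its positive eigenfunction with $\|\Phi\|=1$. The *height* of $\Phi$ is
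$$h=\sup_{A_1}\Phi .$$
The *representative* $\Psi$ of the first cluster is a unit eigenfunction of $T=T_1+T_2$ whose eigenvalue is nearest to $\lambda$, signed so that $\langle\Psi,\Phi\rangle\ge0$. It is unique under the hypotheses of the theorems below.

We say that $\Psi$ *passes the sign test at precision $\epsilon$* if $\Psi>-\epsilon h$ throughout $A_1\cup A_2$, or $\Psi<\epsilon h$ throughout $A_1\cup A_2$. This is the test of Sinha and Belkin with the tolerance expressed in units of $h$. The useful range is $\epsilon\le1$, since a larger tolerance treats all values of $\Phi$ on its own cluster as zero.

Like Sinha and Belkin, we assume an eigengap.

**Assumption 1.** *For some $0<g<1$ and $\Lambda\ge1$, no eigenvalue of $T_1$ or $T_2$ other than the top eigenvalue of $T_1$ lies in $((1-g)\lambda,(1+g)\lambda)$, and $\|T_2\|\le\Lambda\lambda$.*

We write
$$\rho=1-g,\qquad \Theta=\Theta(g)=\frac{\rho}{1+\rho}-\frac12\log(1-\rho^2),\qquad m=\min\{d\,\Theta,\log u\}.$$

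## 3. Analysis of the Sign Test

### 3.1 Brief Overview of the Analysis

Section 3.2 bounds the leak from above and the height from below, which gives a sufficient margin. Section 3.3 constructs a distribution for which both bounds are nearly attained. Section 3.4 shows that this example survives sampling, and obtains the threshold for every sample size.

### 3.2 Separation Requirement

**Lemma 1.** *If the margin is at least $\Delta>0$, put $\kappa=e^{-\Delta^2/2}$. If we know only that $\operatorname{dist}(A_1,A_2)\ge\Delta\ge\sqrt d$, put $\kappa=e^{-\Delta^2/2}(e\Delta^2/d)^{d/2}$. In either case, all finite positive measures $\alpha$ on $A_1$ and $\beta$ on $A_2$ satisfy*
$$\langle k_\alpha,k_\beta\rangle\le\kappa\,\|k_\alpha\|\,\|k_\beta\|.$$

The next inequality concerns a single cluster and is the source of the constant $\Theta$.

**Theorem 1.** *If the second eigenvalue of $T_1$ is at most $(1-g)\lambda$, then $h^2\ge e^{-d\Theta(g)}$. Also $h^2\ge1/u$.*

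Lemma 2 below shows that the exponent $d\,\Theta$ cannot be lowered beyond $(d-2)\Theta$.

**Theorem 2.** *Suppose Assumption 1 holds, $0<\epsilon\le1$, and the margin $\Delta$ satisfies*
$$\Delta^2\ \ge\ m+2\log\frac{3\Lambda}{g\epsilon}.\tag{1}$$
*Then $|\Psi-\Phi|\le\epsilon h$ on $\mathbb R^d$, $|\Psi|\le2\epsilon h$ on $A_2$, and $\Psi$ passes the sign test at precision $\epsilon$.*

*The same conclusions hold for supports of arbitrary shape at distance at least $\sqrt{cd}$, provided $c\ge1$ and $d(c-1-\log c)$ is at least the right side of (1).*

In the last statement, $A_2$ may be the union of any number of clusters.

### 3.3 A Matching Example

Let $d\ge3$ and $n=d-1$, and write points as $(x,t)\in\mathbb R^n\times\mathbb R$. For $\theta$ uniform on the unit sphere of $\mathbb R^n$, put
$$M(s)=\mathbb E e^{s\theta_1},\qquad Z(r)=e^{-r^2}M(r^2),\qquad R^2=\frac{(d-2)\rho}{1-\rho^2}.$$
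Thus $Z(r)$ is the average of $k$ over pairs of points on a sphere of radius $r$.

**The first cluster** is the uniform measure of total mass $1/Z(R)$ on the sphere $A_1=\{|x|=R,\ t=-\Delta\}$. It has $\lambda=1$, and $\Phi=h=\sqrt{Z(R)}$ on $A_1$.

**Lemma 2.** *The second eigenvalue of $T_1$ is at most $\rho$, and $h^2\le e^{-(d-2)\Theta}$. Moreover, $Z(R)/Z(r)\le e^{-g(R^2-r^2)}$ for $0\le r\le R$, and for all $r,r'\ge0$,*
$$e^{-(r-r')^2}\le\frac{M(rr')}{\sqrt{M(r^2)M(r'^2)}}\le1.\tag{2}$$

**The second cluster** is a cone of shrinking spheres with a heavy point beyond its tip. Let $N=\lfloor R\rfloor$ and $z=(0,N+3)$. For $0\le j\le N$, let $r_j=R-j$ and $Z_j=Z(r_j)$, and let $\sigma_j$ be the uniform probability measure on $S_j=\{|x|=r_j,\ t=j\}$. Define
$$\varphi_j=Z_j^{-1/2}k_{\sigma_j},\qquad c_{ij}=\langle\varphi_i,\varphi_j\rangle,\qquad b_j=\varphi_j(z),$$
$$a_{ij}=c_{ij}-\frac{2}{1+g}b_ib_j,\qquad D_i=\sum_ja_{ij},$$
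and set
$$\mu_2=2\delta_z+\sum_{j=0}^N\frac{\rho}{D_jZ_j}\,\sigma_j .$$
The weights place an eigenvalue of the cone at the edge of the gap, so that it transmits the leak well. The heavy point reverses the sign. Put $\kappa=e^{-\Delta^2/2}$ and $\tau=\rho\,e^{-7-8\sqrt d}$.

**Lemma 3.** *We have $0.9\le D_j\le3$, and the following hold.*

1. *$T_2$ has one eigenvalue in $[2,4]$, and all its other eigenvalues are at most $\rho$.*
2. *$\rho/3\le\mu_2(A_2)/\mu_1(A_1)\le5/\sqrt g$.*
3. *The solution of $(1-L_2)v=\Phi/\kappa$ on $A_2$ satisfies $v\ge\tau$ on $S_N$ and $v(z)\le-\tau$.*

The function $\kappa v$ is the first-order approximation to $\Psi$ on the cone. The next lemma controls the remainder and also allows the clusters to be perturbed. The permitted perturbation can be much larger than $\kappa$, which is essential for the sharp sample size.

**Lemma 4.** *Let $\zeta=c_0g^2\tau$, where $c_0>0$ is a sufficiently small absolute constant, and suppose $\kappa\le\zeta$. For $i=1,2$, let $\mu_i'$ be a positive measure supported in $A_i$ with $\|T_i'-T_i\|\le\zeta$. Then the representative $\Psi'$ for $\mu_1'+\mu_2'$ satisfies $\Psi'\ge\kappa\tau/2$ on $S_N$ and $\Psi'(z)\le-\kappa\tau/2$.*

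In the next two theorems $C$ is a sufficiently large absolute constant, and
$$\mathcal E=\sqrt d+\log\frac1{g(1-g)},\qquad \Gamma=\exp\Big(\frac{d\,\Theta-\Delta^2}{2}-C\mathcal E\Big).$$

**Theorem 3.** *Let $d\ge3$, $0<g<1$ and $\Delta^2\ge C\mathcal E$. The sphere and the cone have margin $\Delta$ and satisfy Assumption 1 with $\Lambda=4$. On $A_2$, the representative takes a value at least $\Gamma h$ and a value at most $-\Gamma h$. It therefore fails the sign test at every precision $\epsilon\le\Gamma$.*

For fixed $g$ and $\Delta^2=cd$ with $0<c<\Theta$, the factor $\Gamma$ grows exponentially in $d$. The representative then passes only if the tolerance is exponentially larger than the height.

The singular supports are not essential. Convolving $\mu$ with a sufficiently narrow smooth bump changes $T_1,T_2,\Phi,\Psi$ and $h$ arbitrarily little. So the example persists for smooth densities, with an arbitrarily small loss in $g$, $\Lambda$, $\Delta$ and $\Gamma$.

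### 3.4 Finite Sample Results

**Theorem 4.** *In the setting of Theorem 3, draw $u\ge e^{d\Theta+C\mathcal E}$ independent points from $\mu/\mu(\mathbb R^d)$. With probability at least $1-1/u$, the sample satisfies Assumption 1 with gap $g(1-1/d)$ and $\Lambda=5$, and its representative fails the sign test at every precision $\epsilon\le\Gamma$.*

Fix $0<g<1$, $0<\epsilon\le1$ and $\Lambda\ge5$. Consider all data sets of $u$ points in $\mathbb R^d$ that satisfy Assumption 1 and whose representative fails the sign test at precision $\epsilon$. Let $\Delta_*(d,u)$ be the supremum of their margins.

**Corollary 1.** *As $m=\min\{d\,\Theta(g),\log u\}\to\infty$,*
$$m-O(\sqrt m)\ \le\ \Delta_*(d,u)^2\ \le\ m+O(1),$$
*with implied constants depending only on $g,\epsilon,\Lambda$.*

The required margin thus grows with the amount of unlabeled data until $u$ is exponential in $d$, and then saturates. For $g=1/2$ it saturates at about $0.69\,\omega\sqrt d$.

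## 4. Examples and Consequences

### 4.1 Two Gaussians

The cone is designed to attain the constant. The order $\sqrt d$ is already necessary for two flat Gaussians in parallel hyperplanes, with very unequal weights.

**Proposition 1.** *Let $n=d-1$, $\Delta^2=n\log(5/4)$, and*
$$\mu_1=5^n\,\mathcal N(0,20I_n)\otimes\delta_0,\qquad \mu_2=\tfrac32\,2^n\,\mathcal N(0,2I_n)\otimes\delta_\Delta .$$
*Assumption 1 holds with $g=1/5$ and $\Lambda=3/2$. As $d\to\infty$,*
$$\Psi(0,0)=(1+o(1))h,\qquad \Psi(0,\Delta)\le-(2-o(1))h.$$
*Hence, for each $\epsilon<1$, the representative fails the sign test once $d$ is large.*

### 4.2 The cost of rejection, and a repair

**Proposition 2.** *Let $0<\epsilon\le1$.*

1. *Under Assumption 1, if the margin satisfies $\Delta^2\ge2\log(3\sqrt\Lambda/(g\epsilon))$, then the negative part of $\Psi$ satisfies $\|\Psi_-\|_{L^2(\mu)}\le\epsilon\|\Psi\|_{L^2(\mu)}$.*
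2. *In Theorem 3, label the sphere $+1$ and the cone $-1$. Every linear combination of the eigenfunctions other than $\Psi$ has expected square loss at least $\pi_1-12\kappa/g$, where $\pi_1\ge\sqrt g/6$ is the probability of the sphere.*

By the second part, no number of labels lets Lasso reach a small square loss after $\Psi$ has been discarded. In this example $\Psi$ is the second eigenfunction of the mixture, so Kernel PCA would retain it. By the first part, measuring the negative part in mean square also retains it, at a margin that depends on neither $d$ nor $u$.

## 5. Conclusion

For linearly separated clusters under Assumption 1, the margin required by the pointwise sign test is asymptotically $\omega\sqrt{\min\{d\,\Theta(g),\log u\}}$. With unlimited data, the order $\omega\sqrt d$ in the analysis of Sinha and Belkin is therefore necessary for this test, and in our setting no logarithmic factor is needed. The dependence on the dimension comes entirely from testing individual entries.

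Our results concern whether the representative is kept. They do not bound the number of other eigenvectors that pass. For supports that are not linearly separated, Theorems 2 and 3 still give the order $\omega\sqrt d$ for fixed $g$ and unlimited data, but the exact constant remains open.

## Appendix

We scale $\mu$ so that $\lambda=1$. Then $\Phi=k_\alpha$ with $\alpha=\Phi\mu_1$, and $\int\Phi^2d\mu_1=1$. We use the following form of the Davis–Kahan bound.

**(DK)** Let $S$ be compact and self-adjoint. Suppose all its eigenvalues but one, counted with multiplicity, are at distance at least $g/2$ from 1. If $f$ is a unit vector with $\|Sf-f\|\le r<g/2$, then the remaining eigenvalue is within $r$ of 1, and it has a unit eigenvector within $3r/g$ of $f$.

Indeed, expanding $f$ in eigenvectors shows that its component orthogonal to that eigenvector has norm at most $2r/g$.

### Proof of Lemma 1

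In the first case there is a unit vector $\theta$ with $\langle q-p,\theta\rangle\ge\Delta$ for all $p\in A_1$ and $q\in A_2$. Hence $|q-p|^2\ge\Delta^2+|q-p-\Delta\theta|^2$, that is, $k(p,q)\le\kappa\,k(p+\Delta\theta,q)$. Integrate and apply Cauchy–Schwarz, noting that translating $\alpha$ preserves $\|k_\alpha\|$.

In the second case put $s=d/\Delta^2\le1$. On $A_1\times A_2$ we have $k\le e^{-(1-s)\Delta^2/2}k^s$. The kernel $k^s$ has Fourier density $(2\pi s)^{-d/2}e^{-|\xi|^2/2s}$, which is at most $s^{-d/2}$ times that of $k$. Cauchy–Schwarz for $k^s$ therefore gives the claim with constant $e^{-(1-s)\Delta^2/2}s^{-d/2}=\kappa$. ∎

### Proof of Theorem 1

For the second claim, $1=\int\Phi^2d\mu_1\le h^2\operatorname{tr}T_1\le h^2u$, because $T_1$ has norm 1 and rank at most $u$.

For the first claim, let $(X,Y)$ have the law $k(x,y)\,d\alpha(x)\,d\alpha(y)$. Both marginals equal $\Phi^2\mu_1$. Translate so that $\mathbb EX=0$, fix a coordinate $i$, and put $v=\mathbb EX_i^2$ and $w=\mathbb EX_iY_i$.

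Following Payne, Pólya, and Weinberger (1956), use $f=x_i\Phi$ as a trial function. In $L^2(\mu_1)$ it is orthogonal to $\Phi$, has squared norm $v$, and satisfies $\langle f,L_1f\rangle=w$. So
$$0\le w\le\rho v.$$

Next consider the elements $U=\int x_ik_x\,d\alpha$ and $V=\int\partial_{x_i}k_x\,d\alpha$ of $\mathcal H$. Differentiating the kernel gives
$$\|U\|^2=w,\qquad\langle U,V\rangle=v-w,\qquad\|V\|^2=1-2(v-w).$$
Cauchy–Schwarz, which here is a form of Heisenberg's inequality, simplifies to $v^2\le w+w^2$. Thus $v^2\le\rho v+\rho^2v^2$, so $v\le\rho/(1-\rho^2)$. Summing over the coordinates,
$$\mathbb E|X|^2\le\frac{d\rho}{1-\rho^2}.$$

Let $G(x)=e^{-(1-\rho)|x|^2/2}$. In one dimension the functions $x^\ell e^{-x^2/2}/\sqrt{\ell!}$ form an orthonormal basis of the RKHS. Expanding each factor of $G$ gives
$$\|G\|^2=\Big(\sum_{\ell\ge0}\binom{2\ell}{\ell}(\rho/2)^{2\ell}\Big)^d=(1-\rho^2)^{-d/2}.\tag{3}$$
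By the definition of $h$ and Jensen's inequality,
$$\|G\|\ge\langle G,\Phi\rangle=\int G\,\Phi\,d\mu_1\ge\frac{\mathbb EG(X)}h\ge\frac1h\exp\Big(-\frac{d\rho}{2(1+\rho)}\Big).$$
Together with (3), this gives $h^2\ge e^{-d\Theta}$. ∎

### Proof of Theorem 2

Taking $\beta$ to be a point mass in Lemma 1 gives $0<\Phi\le\kappa$ on $A_2$. Applying the lemma to $|f_1|\mu_1$ and $|f_2|\mu_2$, for $f_i\in L^2(\mu_i)$, bounds the off-diagonal block $L_{21}$ of $L$. Since $L_{21}\Phi$ is the restriction of $\Phi$ to $A_2$, we obtain
$$\|L_{21}\|\le\sqrt\Lambda\,\kappa,\qquad \|T\Phi-\Phi\|=\|T_2\Phi\|\le\sqrt\Lambda\,\|\Phi\|_{L^2(\mu_2)}\le\Lambda\kappa.\tag{4}$$

Under either hypothesis, Theorem 1 gives $3\Lambda\kappa/g\le\epsilon e^{-m/2}\le\epsilon h\le1$. By Weyl's inequality, the eigenvalues of $T$ are within $g/3$ of those of $L_1\oplus L_2$. So (DK) applies and yields $\|\Psi-\Phi\|\le\epsilon h$. The conclusions follow because $\Phi>0$ everywhere and $\Phi\le\kappa\le\epsilon h$ on $A_2$. ∎

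### Proof of Lemma 2

Let $\nu=n/2-1$, let $I_\nu$ be the modified Bessel function, and let $j_\ell$ be the positive zeros of $J_\nu$. We use the classical identities (Watson 1944)
$$M(s)=\mathrm{const}\cdot s^{-\nu}I_\nu(s)=\prod_{\ell\ge1}(1+s^2/j_\ell^2),\qquad M''+\frac{n-1}sM'=M.$$
By the Funk–Hecke formula, the eigenvalues of $L_1$ are $I_{\nu+\ell}(R^2)/I_\nu(R^2)$ for $\ell\ge0$. They decrease in $\ell$, so the second is $B(R^2)$, where $B=M'/M=I_{\nu+1}/I_\nu\in[0,1)$.

Convexity of $\log M$ gives $0\le B'=1-B^2-(d-2)B/s$. It follows that
$$B(s)\le t\quad\text{when}\quad s=\frac{(d-2)t}{1-t^2},\quad 0\le t<1,$$
a bound of the type given by Amos (1974). In particular, $B\le\rho$ on $[0,R^2]$. This proves the eigenvalue claim. Since $-\log Z(r)=\int_0^{r^2}(1-B)\,ds$, it also proves the bound on $Z(R)/Z(r)$. Further,
$$-\log Z(R)\ge(d-2)\int_0^\rho(1-t)\Big(\frac{t}{1-t^2}\Big)'dt=(d-2)\Theta .$$

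For (2), put $f(y)=\log M(e^y)$ and $p_\ell=e^{2y}/(j_\ell^2+e^{2y})$. Then $f'=2\sum p_\ell$ and
$$0\le f''=4\sum p_\ell(1-p_\ell)\le2f'=2e^yB(e^y)\le2e^y.$$
So both $f$ and $2e^y-f$ are convex. Their midpoint inequalities at $\log r^2$ and $\log r'^2$ give (2). Zero radii follow by continuity. ∎

### Proof of Lemma 3

The number $c_{ij}$ equals $e^{-(i-j)^2/2}$ times the ratio in (2) at $r_i,r_j$. Hence
$$c_{ii}=1,\qquad c_{i,i+1}\ge e^{-3/2},\qquad\sum_jc_{ij}\le3.$$
For $p\in S_i$ and $q\in S_j$ we have $\langle p-z,q-z\rangle\ge(r_i+2)(r_j+2)-r_ir_j\ge4$. Therefore
$$k(p,z)k(z,q)\le e^{-4}k(p,q),\tag{5}$$
and averaging gives $b_ib_j\le e^{-4}c_{ij}$. With $a'_{ij}=c_{ij}-2b_ib_j$, we get
$$0.9\,c_{ij}\le a'_{ij}\le a_{ij}\le c_{ij},\qquad a_{ij}-a'_{ij}\le g\,c_{ij},\qquad a'_{i,i+1}\ge\tfrac15.\tag{6}$$
This proves the bounds on $D_j$. Note also that on $S_i$ we have $\varphi_j=\sqrt{Z_i}\,c_{ij}$ and $k_z=\sqrt{Z_i}\,b_i$.

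*Part 1.* The diagonal entry of $L_2-\rho$ at $z$ is $1+g>0$. Its Schur complement is $\tilde L-\rho$, where $\tilde L$ acts on the spheres with kernel
$$\tilde k(p,q)=k(p,q)-\frac2{1+g}k(p,z)k(z,q).$$
By (5), $\tilde k\ge0.9\,k>0$. The positive function equal to $\sqrt{Z_j}D_j$ on $S_j$ is an eigenfunction of $\tilde L$ with eigenvalue $\rho$, because its image on $S_i$ is $\rho\sqrt{Z_i}\sum_ja_{ij}$. Schur's test gives $\|\tilde L\|=\rho$.

The Schur complement is thus negative semidefinite, and $L_2$ has exactly one eigenvalue above $\rho$. The atom makes this eigenvalue at least 2. Since $k\le\tilde k/0.9$ on the spheres, it is at most $2+\rho/0.9<4$.

*Part 2.* We have $\mu_1(A_1)=1/Z_0$. The sphere $S_0$ alone gives the lower bound. By Lemma 2, $Z_0/Z_j\le e^{-gj^2}$, so the ratio is at most $2+\frac1{0.9}\sum_{j\ge0}e^{-gj^2}\le5/\sqrt g$.

*Part 3.* The solution is unique by Part 1, and hence rotation invariant. Write its values as $\sqrt{Z_j}D_j\xi_j$ on $S_j$ and $\xi_*$ at $z$. Since $\Phi(x,t)/\kappa=e^{-\Delta t}\varphi_0(x,t)$, the equation reads
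$$D_i\xi_i=e^{-\Delta i}c_{0i}+\rho\sum_jc_{ij}\xi_j+2b_i\xi_*,\qquad -\xi_*=e^{-\Delta(N+3)}b_0+\rho\sum_jb_j\xi_j .$$
Eliminating $\xi_*$ gives
$$D_i\xi_i=f_i+\rho\sum_ja'_{ij}\xi_j,\qquad\text{where } f_i\ge e^{-\Delta i}a'_{0i}>0.\tag{7}$$
The matrix $(\rho a'_{ij}/D_i)$ is nonnegative with row sums at most $\rho<1$. Its Neumann series shows that $\xi_i\ge f_i/D_i>0$. In particular, $\xi_0\ge0.3$.

We now use a discrete form of the logarithmic estimate of Moser (1961). Drop $f_i$ from (7), divide by $\rho\xi_i$, sum over $i$, and subtract $\sum_{i,j}a'_{ij}$. By (6),
$$\sum_{i<j}a'_{ij}\Big(\frac{\xi_j}{\xi_i}+\frac{\xi_i}{\xi_j}-2\Big)\le\sum_{i,j}\Big(\frac{a_{ij}}\rho-a'_{ij}\Big)\le\frac{6(N+1)g}\rho .$$
Keep only the terms with $j=i+1$, and use $y+1/y-2\ge\log^2y$ and Cauchy–Schwarz. This yields
$$\log^2\frac{\xi_N}{\xi_0}\le\frac{30N(N+1)g}\rho\le\frac{60R^2g}\rho\le60d .$$
Hence $\xi_N\ge0.3\,e^{-8\sqrt d}$. Since $r_N<1$, we have $Z_N\ge e^{-1}$ and $b_N\ge e^{-5}$. So $v=\sqrt{Z_N}D_N\xi_N\ge\tau$ on $S_N$, and $-v(z)\ge\rho b_N\xi_N\ge\tau$. ∎

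### Proof of Lemma 4

All implied constants are absolute. By Lemmas 2 and 3, Assumption 1 holds for $\mu$ with $\Lambda=4$. By (4) and Weyl's inequality, the eigenvalues of $T'=T_1'+T_2'$ are within $O(\zeta)$ of those of $L_1\oplus L_2$. Also $\|T'\Phi-\Phi\|=O(\zeta)$. Applying (DK) to $T_1'$ and $T'$ shows that $\Psi'$ is unique, has eigenvalue $\lambda'=1+O(\zeta)$, and satisfies $\|\Psi'-\Phi\|=O(\zeta/g)$.

Write $\mathcal H=\mathcal H_n\otimes\mathcal H_1$. Since $A_1$ lies in the hyperplane $t=-\Delta$, there are $F,F'\in\mathcal H_n$ with
$$\Phi=F\otimes k_{-\Delta},\qquad T_1'\Psi'=F'\otimes k_{-\Delta},\qquad\|F\|=1,\qquad\|F'-F\|=O(\zeta/g).$$

By Poisson summation, every matrix $(e^{-(i-j)^2/2})$ indexed by distinct integers has smallest eigenvalue at least $\sqrt{2\pi}\,e^{-\pi^2/2}$. So there is $\chi\in\mathcal H_1$ with $\|\chi\|=O(1)$ and
$$\chi(j)=e^{-\Delta j-j^2/2}=k_{-\Delta}(j)/\kappa\qquad(j=0,\dots,N+3).$$

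The function $Y=(\lambda'-T_2')\Psi'-\kappa F'\otimes\chi$ vanishes on $A_2$. Hence $T_2'Y=0$, and $(\lambda'-T_2')^{-1}Y=Y/\lambda'$ also vanishes there. Consequently, on $A_2$,
$$\Psi'/\kappa=(\lambda'-T_2')^{-1}(F'\otimes\chi),\qquad v=(1-T_2)^{-1}(F\otimes\chi).$$
Both resolvents have norm $O(1/g)$, so the two right sides differ by $O(\zeta/g^2)$ in $\mathcal H$. For small $c_0$ they differ by at most $\tau/2$ at every point. Lemma 3 completes the proof. ∎

### Proof of Theorem 3

The margin is $\Delta$ by construction, and Lemmas 2 and 3 give Assumption 1. We have $\log(1/\zeta)=O(\mathcal E)$, so $\Delta^2\ge C\mathcal E$ implies $\kappa\le\zeta$. Apply Lemma 4 with $\mu_i'=\mu_i$. Since $h\le e^{-(d-2)\Theta/2}$ and $\Theta\le\frac12+\frac12\log(1/g)\le\mathcal E$, for large $C$ we have
$$\kappa\tau/2\ge6\,\Gamma h.\tag{8}$$
This proves the theorem, with a factor 6 to spare. ∎

### Proof of Theorem 4

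Let $Q=\mu(\mathbb R^d)$. By Theorem 1, $\mu_1(A_1)=h^{-2}\le e^{d\Theta}$, so Lemma 3 gives $Q\le6g^{-1/2}e^{d\Theta}$. Let $\mu'$ put mass $Q/u$ at each sample point $p_1,\dots,p_u$. Consider three events:

- (a) $\|T_i'-T_i\|\le\zeta$ for $i=1,2$;
- (b) $\int k(p,q)\,d\mu_1'(q)\le1+\zeta$ at every sample point $p\in A_1$;
- (c) the sample contains $z$ and a point of $S_N$.

For (a) we use Minsker (2017, Theorem 3.1 and Section 3.2). Let $X_j$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_j\|\le U$. Put $V=\sum\mathbb EX_j^2$ and suppose $\|V\|\le\sigma^2$. Then, for $t^2\ge\sigma^2+Ut/3$,
$$\mathbb P\Big(\Big\|\sum X_j\Big\|>t\Big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\sigma^2+Ut/3}\Big).$$

Take $X_j=(Q\mathbf 1_{A_i}(p_j)\,k_{p_j}\otimes k_{p_j}-T_i)/u$. Then $V=(QT_i-T_i^2)/u$, and we may take $U=Q/u$ and $\sigma^2=4Q/u$. Also $\operatorname{tr}V/\|V\|\le Q^2$, since $1\le\|T_i\|\le Q-1$. Our hypothesis makes $u\zeta^2/Q$ large, so (a) fails with probability at most $28Q^2e^{-u\zeta^2/9Q}$.

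For (b), condition on one sample point $p\in A_1$. It contributes $Q/u\le\zeta/2$ to its own sum. The other terms $k(p,p_j)\mathbf 1_{A_1}(p_j)$ are independent, lie in $[0,1]$, and have mean $1/Q$. By the Chernoff and union bounds, (b) fails with probability at most $ue^{-u\zeta^2/12Q}$.

Event (c) fails with probability at most $2e^{-u\rho/3Q}$.

The total is at most $1/u$ whenever $u/\log(31u^3)\ge12Q/\zeta^2$. The left side increases with $u$, the right side is at most $e^{d\Theta+O(\mathcal E)}$, and $d\,\Theta\le\mathcal E^3$. So this holds for all $u\ge e^{d\Theta+C\mathcal E}$ when $C$ is large.

Now assume (a)–(c). By Weyl's inequality, the sample has relative gap at least $g-3\zeta\ge g(1-1/d)$ and eigenvalue ratio at most 5.

It remains to bound the height $h'$ of the sample. Let $\lambda_1'\ge1-\zeta$ and $\Phi'$ be the top eigenvalue and eigenfunction of $T_1'$. By (DK), $\langle\Phi,\Phi'\rangle\ge1/2$. For $j=\lceil2g^{-1}\log(1/h)\rceil\le2d/g^2$,
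$$\big\|(T_1'/\lambda_1')^j\Phi-\langle\Phi,\Phi'\rangle\Phi'\big\|\le(1-g/2)^j\le h.$$
Since $\Phi=h$ on $A_1$, event (b) gives $(T_1')^j\Phi\le(1+\zeta)^jh$ at the sample points in $A_1$. As $j\zeta\le2c_0d\tau\le2c_0$, we conclude that
$$h'\le2\Big[\Big(\frac{1+\zeta}{1-\zeta}\Big)^j+1\Big]h\le6h.$$
By Lemma 4, (8) and (c), the representative of the sample is at least $\Gamma h'$ at one sample point and at most $-\Gamma h'$ at another. ∎

### Proof of Corollary 1

The upper bound is Theorem 2. For the lower bound, put
$$d'=\big\lfloor(m-C_1\sqrt m)/\Theta(g)\big\rfloor\le d,\qquad g'=g/(1-1/d').$$
For large $m$ we have $d'\Theta(g')=m-C_1\sqrt m+O(1)$. The corresponding error term satisfies $C\mathcal E'\le C_2\sqrt m$, where $C_2$ depends only on $g$. Choose $C_1=C_2+1$, so that $u\ge e^m\ge e^{d'\Theta(g')+C\mathcal E'}$.

Apply Theorem 4 in $\mathbb R^{d'}\subseteq\mathbb R^d$ with gap $g'$ and
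$$\Delta^2=d'\Theta(g')-2C\mathcal E'=m-O(\sqrt m).$$
Here $\Gamma=1$. We obtain a data set with gap $g$ and margin at least $\Delta$ whose representative fails at every precision $\epsilon\le1$. ∎

### Proof of Proposition 1

For $0<b<1$, the operator of $\mathcal N(0,b(1-b)^{-2}I_n)$ has eigenvalues $(1-b)^nb^\ell$, $\ell\ge0$. The top one is simple, with eigenfunction $e^{-(1-b)|x|^2/2}$ (see Shi, Belkin, and Yu 2009, Appendix A).

Let $U_1,U_2$ be the operators on $\mathcal H_n$ of our two weighted Gaussians, which have $b=4/5$ and $b=1/2$. Their eigenvalues are $(4/5)^\ell$ and $\frac32 2^{-\ell}$, so Assumption 1 holds. By (3), the top unit eigenfunction of $U_1$ is $F=he^{-|x|^2/10}$ with $h=(3/5)^{n/2}$. Also $\kappa=(4/5)^{n/2}$, so $\kappa^3=o(h)$. Below, $O(\cdot)$ for functions refers to the norm of $\mathcal H_n$.

Let $\lambda'$ be the eigenvalue of $\Psi$, and let $\Psi_1,\Psi_2$ be the restrictions of $\Psi$ to the two hyperplanes. Then
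$$\lambda'\Psi_1=U_1\Psi_1+\kappa U_2\Psi_2,\qquad\lambda'\Psi_2=\kappa U_1\Psi_1+U_2\Psi_2.\tag{9}$$
By (4) and (DK), $\lambda'=1+O(\kappa)$, $\Psi_1=F+O(\kappa)$ and $\Psi_2=O(\kappa)$. The first equation in (9) improves this to $\lambda'=1+O(\kappa^2)$ and $\Psi_1=\gamma F+O(\kappa^2)$, where $\gamma=\langle\Psi_1,F\rangle\to1$. The second then gives
$$\Psi_2=\kappa\gamma W+O(\kappa^3),\qquad W=(1-U_2)^{-1}F.$$

For $0\le t\le1/4$, let
$$F_t(x)=(1+t)^{-n/2}\exp\Big(-\frac{1-2t}{4(1+t)}|x|^2\Big).$$
Then $F=(h/\kappa)F_{1/4}$, and Gaussian integration gives $U_2F_t=\frac32F_{t/4}$. Iterating shows that $F_0$ is the projection of $F_{1/4}$ on the top eigenspace of $U_2$. On the orthogonal complement $U_2$ has norm $3/4$, so
$$W=\frac h\kappa\Big[-2F_0+\sum_{j\ge0}(3/2)^j\big(F_{4^{-j-1}}-F_0\big)\Big].$$
Every term of the sum is negative at $x=0$. Thus $\Psi_2(0)\le-2\gamma h+o(h)$.

For $t\le1/16$ we have $|\partial_tF_t(x)|\le(n+|x|^2)e^{-|x|^2/5}$. The series therefore gives $|W|\le C'nF/\kappa$ pointwise, for an absolute constant $C'$. Since $U_2W=W-F$, the first equation in (9) becomes
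$$\Psi_1-U_1\Psi_1=Y+O(\kappa^4),\qquad Y=(1-\lambda')\gamma F+\kappa^2\gamma(W-F).$$
Here $|Y|\le C''n\kappa F$ pointwise. The same bound holds for every $U_1^jY$, because $U_1$ preserves positivity and fixes $F$. Apply $U_1^j$, sum over $0\le j<n$, and use $U_1^n\Psi_1=\gamma F+O(\kappa^4)$. This gives
$$\Psi_1(0)=\gamma h+O(n^2\kappa h+n\kappa^4)=(1+o(1))h.\qquad∎$$

### Proof of Proposition 2

Let $\psi=\Psi/\|\Psi\|_{L^2(\mu)}$ and $\phi=\Phi\mathbf 1_{A_1}$. By (4), $\|L\phi-\phi\|_{L^2(\mu)}\le\sqrt\Lambda\,\kappa$. Weyl's inequality and (DK) give
$$\|\psi-\phi\|_{L^2(\mu)}\le3\sqrt\Lambda\,\kappa/g.$$
Since $\phi\ge0$, the first part follows.

For the second part, normalize $\mu$ to a probability measure and rescale $\psi$ and $\phi$ to keep unit norm. Then $\phi=\mathbf 1_{A_1}/\sqrt{\pi_1}$, and Lemma 3 gives $\pi_1\ge\sqrt g/6$. The label function $y$ satisfies $\langle y,\psi\rangle\ge\sqrt{\pi_1}-6\kappa/g$. Any combination $f$ of the other eigenfunctions is orthogonal to $\psi$, so
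$$\mathbb E(y-f)^2\ge\langle y,\psi\rangle^2\ge\pi_1-12\kappa/g.\qquad∎$$
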